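# Power laws and freezing in the spectrum of Riemannian Gaussian block-Toeplitz covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Riemannian Gaussian distribution of block-Toeplitz covariance matrices is specified through matrix reflection coefficients, which are independent and follow "acosh-normal" ensembles. What, then, are the eigenvalues of the covariance matrix itself? This paper answers the question for a large number $T$ of blocks of any fixed size. The $k$-th smallest eigenvalue follows a power law $(k/T)^\chi$, and the condition number is $T^{\chi+o(1)}$, with an explicit exponent $\chi$. As a function of the dispersion $\sigma$, this exponent has a freezing transition at $\sigma^2=1/2$, whatever the block size. The smallest eigenvalues, multiplied by $T^\chi$, have a finite non-zero limit in law exactly when $\sigma^2<1/2$. For every $\sigma$, the empirical eigenvalue distribution has a deterministic limit, whose behaviour at the origin is governed by the same exponent.

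## I. Introduction

The aim of this paper is to describe the eigenvalues of a Riemannian Gaussian block-Toeplitz covariance matrix, and in particular to decide how close to singular such a matrix is.

These distributions were introduced in [2], using the geometry of [3]. A covariance matrix $\Gamma$ with $T\times T$ blocks of size $N$ is encoded by its diagonal block and by $T-1$ reflection coefficients in a Siegel domain. Said, Heuveline and Mostajeran [1] showed that each coefficient follows an "acosh-normal" ensemble. For unstructured covariance matrices, they also gave the limiting eigenvalue distribution (see also [4], [5]). No counterpart seems to be known for $\Gamma$. Its entries are nonlinear functions of the coefficients, so results on Toeplitz matrices with independent entries [6], [7] do not apply.

The contribution made here is to show that $\Gamma$ has a limiting eigenvalue distribution as $T\to\infty$, and that its small eigenvalues obey one power law at all scales, from the bulk down to the very smallest. The exponent reveals a phase transition which cannot be seen in any single coefficient, nor in the normalising factor.

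The explanation lies in a second connection with random matrix theory. For $N=1$, the variances of the reflection coefficients agree to first order with those of the Killip–Nenciu model [8] for the circular ensemble of inverse temperature $1/\sigma^2$. The orthogonal polynomials of that model have a diffusion limit [9], their maximum is known [10], and they generate Gaussian multiplicative chaos [11]–[14].

These are the closest earlier works. They give the size of an individual scalar polynomial, which bounds the smallest eigenvalue of the associated Toeplitz matrix from one side. Here, the spectrum of the Gram matrix of all the polynomials is needed, and the results appear to be new even for $N=1$. Moreover, the exact solvability of the circular ensembles is lost, and for $N>1$ the relevant chaos is non-commutative. Other matrix-valued chaos measures were constructed in [15], [16], in the range where second moments exist, which stops short of the transition.

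Section II describes the model, and Section III states the main results. Section IV draws some consequences for learning, and Section V moves the centre of mass away from the identity. All proofs are in the Appendix.

## II. Notation and background

Fix $N\ge1$, $\beta\in\{1,2\}$ and $\sigma>0$, and put $N_\beta=\frac\beta2(N-1)+1$. The Frobenius norm is written $|\cdot|$. The variable $z$ lies on the unit circle, and $\oint$ is the average over this circle.

Let $\mathcal M$ be the space of complex $N\times N$ matrices if $\beta=2$, and of complex symmetric ones if $\beta=1$. Its real dimension is $2NN_\beta$. The Siegel domain $\mathcal D^\beta_N$ is its open unit ball for the operator norm. Each $\Omega\in\mathcal D_N^\beta$ factorises as $U\tanh(r)V^\dagger$, with $r$ real diagonal and $U,V$ unitary. It is always understood that $V=\bar U$ when $\beta=1$.

The normal coordinate of $\Omega$ is $\delta(\Omega)=UrV^\dagger\in\mathcal M$. The Siegel distance from $0$ to $\Omega$ is $|\delta|$, and the Riemannian volume is $\Delta(\delta)\,d\delta$, where [1]

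$$
\Delta(\delta)=\prod_i\frac{\sinh 2r_i}{2r_i}\prod_{i<j}\left(\frac{\sinh(r_i-r_j)\sinh(r_i+r_j)}{r_i^2-r_j^2}\right)^{\beta}.\tag{1}
$$

Introduce the block matrices

$$
[\delta]=\begin{pmatrix}0&\delta\\ \delta^\dagger&0\end{pmatrix},\qquad D(z)=\begin{pmatrix}zI&0\\0&I\end{pmatrix},\qquad E=(I\;\;0).
$$

Given reflection coefficients $\Omega_1,\dots,\Omega_{T-1}\in\mathcal D^\beta_N$, the Szegő–Levinson recursion reads

$$
\Phi_0=\binom II,\qquad \Phi_t=\exp[\delta(\Omega_t)]\,D(z)\,\Phi_{t-1},\qquad \varphi_t=E\Phi_t=\sum_{j\le t}L_{tj}z^j .\tag{2}
$$

The matrix Verblunsky and Bernstein–Szegő theorems [17, Ch. 3] give a block-Toeplitz covariance matrix $\Gamma$, with identity diagonal blocks, such that

$$
\Gamma^{-1}=L^\dagger L,\qquad \Gamma_{ij}=\oint z^{i-j}(\varphi_n^\dagger\varphi_n)^{-1}\quad(0\le i,j\le n<T).\tag{3}
$$

A general diagonal block $\Gamma_0$ is obtained by multiplying every block by $\Gamma_0^{1/2}$ on both sides.

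The metric of [2], [3] combines the affine-invariant metric on $\Gamma_0$ with the Siegel metric on each $\Omega_t$:

$$
ds^2=T\,ds^2(\Gamma_0)+\sum_{t=1}^{T-1}(T-t)\,ds^2(\Omega_t).\tag{4}
$$

The Riemannian Gaussian distribution has density proportional to $\exp[-d^2(\Gamma,\bar\Gamma)/2\sigma^2]$ with respect to the volume of (4). Until Section V, the centre of mass $\bar\Gamma$ is the identity. The coordinates are then independent, $\Gamma_0\to I$ in probability as $T\to\infty$, and $\delta_m=\delta(\Omega_{T-m})$ has density

$$
p_m(\delta)\propto\exp\left[-\frac{m|\delta|^2}{2\sigma^2}\right]\Delta(\delta).\tag{5}
$$

Other normalisations of the Levinson algorithm replace $\Omega_t$ by $U\Omega_tV^\dagger$, with $U,V$ determined by the earlier coordinates. This does not change the law of $\Gamma$.

## III. Main results

Let $\lambda_1\le\dots\le\lambda_{NT}$ be the eigenvalues of $\Gamma$. Define

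$$
\alpha=4N_\beta\sigma^2,\qquad 
\chi=\begin{cases}\alpha&\text{if }\sigma^2\le1/2,\\[2pt] \alpha-(\sqrt2\,\sigma-1)^2&\text{if }\sigma^2\ge 1/2.\end{cases}\tag{6}
$$

**Proposition 1.** *For every $\varepsilon>0$ there is a constant $C$ such that, for all $T\ge2$ and $1\le k\le NT/2$,*

$$
\mathbb P\left(\frac1C\Big(\frac{k}{NT}\Big)^{\chi}\le\lambda_k\le C\Big(\frac k{NT}\Big)^{\chi-\varepsilon}\right)\ge1-\varepsilon .\tag{7}
$$

*If $\sigma^2<1/2$, the exponent $\chi-\varepsilon$ can be replaced by $\chi$. For every $\sigma$,*

$$
\frac{\log(\lambda_{NT}/\lambda_1)}{\log T}\longrightarrow\chi\quad\text{in probability as }T\to\infty.\tag{8}
$$

The two branches of (6) have a simple meaning. The function $|\varphi_{T-1}(z)|^2$ is the trace of the inverse of the spectral density in (3). Its expectation is of order $T^\alpha$. When $\sigma^2>1/2$, this expectation is carried by peaks so rare that a typical sample has none anywhere on the circle, and the exponent drops. This is the freezing mechanism of directed polymers on trees [18].

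The transition also appears at the finer level of limit laws. Write $\mu_k(A)$ for the $k$-th largest eigenvalue of a compact positive operator $A$.

**Proposition 2.** *If $\sigma^2<1/2$, there is a random compact positive operator $\mathcal G$ on $\ell^2(\mathbb N,\mathbb C^N)$, almost surely of infinite rank, such that for every $k$,*

$$
T^\chi(\lambda_1,\dots,\lambda_k)\longrightarrow\big(\mu_1(\mathcal G)^{-1},\dots,\mu_k(\mathcal G)^{-1}\big)\quad\text{in law}.
$$

*If $\sigma^2\ge1/2$, then $T^\chi\lambda_1\to\infty$ in probability.*

The entries of $\mathcal G$ are constructed in the proof as martingale limits. For $\sigma^2\ge1/2$, Proposition 1 shows that $T^\chi\lambda_1$ grows more slowly than any power of $T$. Its exact rate is not determined here.

The next statement is the block-Toeplitz counterpart of Proposition 3 of [1].

**Proposition 3.** *The empirical distribution of $\lambda_1,\dots,\lambda_{NT}$ converges weakly, in probability, to a deterministic probability distribution $\nu$ on $(0,\infty)$. As $x\to0$,*

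$$
\nu\big((0,x]\big)=x^{1/\chi+o(1)},
$$

*and this quantity lies between two positive multiples of $x^{1/\chi}$ if $\sigma^2<1/2$. Moreover,*

$$
\int x\,d\nu=1,\qquad\int\log x\,d\nu=-\frac\alpha2,\qquad\int\frac{d\nu}x=\begin{cases}(1-\alpha)^{-1}&\text{if }\alpha<1,\\ \infty&\text{if }\alpha\ge1,\end{cases}\tag{9}
$$

*and the corresponding empirical averages converge to these values in probability.*

No closed form is claimed for $\nu$. It differs sharply from the unstructured limit in [1], which is supported on a compact subinterval of $(0,\infty)$. The support of $\nu$ reaches the origin however small $\sigma$ is.

## IV. Towards learning applications

Propositions 1 and 3 show what is assumed about data when the model is fitted with a given dispersion. A typical sample has a condition number of about $T^\chi$. For $\beta=2$, $N=10$ and $\sigma=1$, this means $\chi\approx39.8$. Adding $xI$ to the sample, with $x$ small, at least doubles a fraction $x^{1/\chi+o(1)}$ of its eigenvalues.

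Formula (9) exhibits a second threshold, at $\sigma^2=1/(4N_\beta)$. By the law of large numbers, $d^2(\Gamma,I)/NT\to\alpha/2$ for every $\sigma$. For the Kullback–Leibler divergence between circular normal distributions, (9) gives

$$
\frac{\mathrm{KL}(\Gamma\,\|\,I)}{NT}\to\frac\alpha2,\qquad\frac{\mathrm{KL}(I\,\|\,\Gamma)}{NT}\to\begin{cases}\dfrac{\alpha}{1-\alpha}-\dfrac\alpha2&\text{if }\alpha<1,\\[6pt]\infty&\text{if }\alpha\ge1.\end{cases}
$$

Thus, once $\alpha\ge1$, using a typical member of the population to model data from its centre incurs an unbounded log-likelihood loss per observation. The Riemannian distance gives no warning of this.

The constant in (6) admits an informal check. Under the uniform law on block-Toeplitz covariance matrices with identity diagonal blocks, $\Omega_{T-m}$ has density proportional to $\det(I-\Omega\Omega^\dagger)^{2N(m-1)}$. To first order, this is (5) with $\beta=2$ and $\sigma^2=1/(4N)$, for which $\chi=1$. Under the same law, the set $\{\lambda_1>x\}$ is a copy of the whole convex body scaled by $1-x$. Its probability is $(1-x)^{2N^2(T-1)}$, so $\lambda_1$ is indeed of order $1/T$.

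## V. Autoregressive centres of mass

The isometries of (4) do not preserve eigenvalues, so the choice $\bar\Gamma=I$ is a real restriction. The power law nevertheless survives when white noise is replaced by an autoregressive process.

**Proposition 4.** *Let $\bar\Gamma$ have coordinates $(\bar\Gamma_0,\bar\Omega_1,\dots,\bar\Omega_d,0,\dots,0)$, where $d$ and these first coordinates do not depend on $T>d$. Then Proposition 1 holds with the same exponent $\chi$.*

## Appendix: Proofs of Propositions 1 to 4

### A. Two lemmas on matrix products

The block $\Gamma_0$ multiplies each eigenvalue by a factor lying between the extreme eigenvalues of $\Gamma_0$. It is therefore enough to treat $\Gamma_0=I$.

Positive constants $C,c$ may depend on $N,\beta,\sigma$ and on fixed exponents. The norm of $L^r(\mathbb P)$ is $\|\cdot\|_r$. The symbol $O_*(x)$ denotes a random quantity whose $L^r$ norm is at most $C_rx$ for every finite $r$, uniformly in $z$.

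For $r>1$, put $r'=r/(r-1)$, $\gamma=\min(1/2,1/r')$ and $\vartheta=\gamma r'\le1$. Burkholder's inequality implies, for martingale differences $d_1,\dots,d_n$,

$$
\Big\|\sum d_i\Big\|_r\le Cn^{1-\gamma}\max_i\|d_i\|_r .\tag{10}
$$

Since (5) does not involve $T$, one independent sequence $\delta_1,\delta_2,\dots$ serves for all $T$. This reversed coupling is the one used for circular ensembles in [9], [11]. Let $\mathcal F_n$ be generated by the $\delta_m$ with $m<n$.

The law of $\delta_m$ is invariant under $\delta\mapsto U\delta V^\dagger$, and in particular under $\delta\mapsto z\delta$. By (1), $1\le\Delta\le1+C|\delta|^2e^{C|\delta|}$. Rescaling by $\sqrt m$ shows that $\delta_m$ has covariance $(\sigma^2/m)\,\mathrm{Id}+O(m^{-2})$ on the real space $\mathcal M$, and that, for fixed $r,b\ge0$,

$$
\mathbb E\,|\delta_m|^re^{b|\delta_m|}\le Cm^{-r/2},\qquad \mathbb E\big([\delta_m]^2\big)=\Big(\frac{\alpha}{2m}+O(m^{-2})\Big)I.\tag{11}
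$$

Put $g_m=\exp[\delta_m]$ and

$$
P_{m,n}(z)=g_mD(z)\,g_{m+1}D(z)\cdots g_{n-1}D(z),\qquad P_{m,m}=I,
$$

so that $\Phi_{T-m}=P_{m,T}\Phi_0$. With $J=\mathrm{diag}(I,-I)$, every such product satisfies $P^\dagger JP=PJP^\dagger=J$. As $\Phi_0^\dagger J\Phi_0=0$, it follows that

$$
|P^{-1}|=|P|,\qquad\Phi_t^\dagger\Phi_t=2\varphi_t^\dagger\varphi_t .\tag{12}
$$

Let $\mathcal C$ be the cone of row vectors $(x,y)\in\mathbb C^N\times\mathbb C^N$ with $|x|=|y|$ if $\beta=2$, and with $y=\zeta\bar x$ for some $|\zeta|=1$ if $\beta=1$. It contains the orthonormal basis formed by the vectors $(e_j,\pm e_j)/\sqrt2$. Hence $|P|^2$ is a sum of $2N$ terms $|vP|^2$, with $v\in\mathcal C$ of unit length. Set

$$
v_0=(e_1,e_1)/\sqrt2,\qquad \tau(q)=\alpha q+2\sigma^2q(q-1).
$$

**Lemma 1.** *Let $q>0$, $r>1$, and let $v\in\mathcal C$ be a unit vector.*

*(i) For fixed $z$, the ratio $|vP_{m,n+1}|/|vP_{m,n}|$ is independent of $\mathcal F_n$ and distributed as $|v_0g_n|$. Moreover,*

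$$
e_{m,n}(q):=\mathbb E|vP_{m,n}|^{2q}=(n/m)^{\tau(q)}e^{O(1/m)},\qquad\mathbb E|P_{m,n}|^{2q}\le C(n/m)^{\tau(q)}.
$$

*(ii) For $1\le\ell\le n$, let $\xi(z)=\sum_{0\le j<\ell}z^j\delta_{n+j}$. Then $\xi=O_*(\sqrt{\ell/n})$ and*

$$
P_{n,n+\ell}\,D^{-\ell}=I+[\xi]+O_*(\ell/n).
$$

*(iii) For a bounded deterministic matrix function $h$,*

$$
\Big\|\oint\mathrm{tr}(\xi h)\Big\|_r\le C\Big(\oint|h|\Big)^{1-\vartheta}\Big(n^{1-r}\oint|h|^r\Big)^{\vartheta/r}.
$$

*Proof.* (i) The cone is stable under right multiplication by $D(z)$ and $\exp[\delta]$. For $\beta=2$, these matrices preserve $J$. For $\beta=1$, the case of $D(z)$ is immediate, and $[\delta]$ preserves the real space $\{(x,\bar x)\}$.

Every unit vector of $\mathcal C$ has the form $\zeta v_0\,\mathrm{diag}(U,V)$ with $|\zeta|=1$. Invariance of the law of $\delta_n$ gives the first assertion. Next,

$$
|v_0g_n|^2=1+2\,\mathrm{Re}(\delta_n)_{11}+2v_0[\delta_n]^2v_0^\dagger+\cdots .
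$$

Expand the $q$-th power to third order in $\delta_n$. Odd terms have mean zero, and (11) bounds the remainder. This gives $\mathbb E|v_0g_n|^{2q}=1+\tau(q)/n+O(n^{-2})$, and the moment formulae follow.

(ii) The matrix $B_j=P_{n,n+j}D^{-j}$ is the ordered product of the $\exp[z^i\delta_{n+i}]$, $0\le i<j$. By (i), $B_j=O_*(1)$. Telescoping and (11) give

$$
B_\ell-I=\sum_{j<\ell}B_j[z^j\delta_{n+j}]+O_*(\ell/n).
$$

By (10) with $r\ge2$, both $\xi$ and all the $B_j-I$ are $O_*(\sqrt{\ell/n})$. By (10) again, replacing $B_j$ by $I$ in the sum costs $O_*(\ell/n)$.

(iii) The integral is a sum of independent centred variables. Its $L^r$ norm is at most

$$
C\Big(\frac1n\sum_{0\le j<n}\Big|\oint z^jh\Big|^2\Big)^{1/2}.
$$

For $r\le2$, bound this quadratic mean by the mean of order $r'$ and apply the Hausdorff–Young inequality. For $r>2$, apply Parseval's identity, and interpolate $L^2$ between $L^1$ and $L^r$. ∎

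The second lemma is the main probabilistic estimate. Its range of exponents is the classical one for multiplicative cascades [19], which is known for the circular ensembles from [12], [13].

**Lemma 2.** *Let $q>0$ and $r>1$ satisfy $2\sigma^2q^2r<1$. Let $f$ be deterministic, with $\oint f=1$ and $0\le f\le\eta M$, where $M\ge1$ is an integer and $\eta\le3$. For a unit vector $v\in\mathcal C$, put*

$$
X_n=\frac{1}{e_{M,n}(q)}\oint f\,|vP_{M,n}|^{2q}.
$$

*Then $\sup_{n\ge M}\|X_n-1\|_r\le C\eta^{\gamma^2}$, with $C$ independent of $M,f,\eta$.*

*Proof.* By Lemma 1(i), $X_n$ is a martingale with $X_M=1$. Write $w=vP_{M,n}=(x,y)$ and

$$
h=f\,|w|^{2q-2}\,y^\dagger x/e_{M,n}(q).
$$

Apply Lemma 1(ii) conditionally on $\mathcal F_n$. Use $e_{n,n+\ell}(q)=1+O(\ell/n)$, and $|(1+u)^q-1-qu|\le C(u^2+|u|^{q+2})$ for $u\ge-1$. By Minkowski's inequality,

$$
\Big\|X_{n+\ell}-X_n-4q\,\mathrm{Re}\oint\mathrm{tr}(\xi h)\Big\|_r\le C\frac\ell n\|X_n\|_r .
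$$

Now $\oint|h|\le X_n$. Since $\tau(qr)-r\tau(q)=2\sigma^2q^2r(r-1)$, Lemma 1(i) also gives

$$
n^{1-r}\,\mathbb E\oint|h|^r\le C\eta_n^{\,r-1},\qquad\eta_n=\eta\,(M/n)^{1-2\sigma^2q^2r}.
$$

Lemma 1(iii), Hölder's inequality and $\|X_n\|_r\ge1$ then yield

$$
\|X_{n+\ell}-X_n\|_r\le C(\eta_n^\gamma+\ell/n)\|X_n\|_r\qquad(1\le\ell\le n).\tag{13}
$$

Let $R=2^iM$ and $\theta=\min(1,\eta_R^\gamma)$. Then $\theta R\ge1$, because $R\eta_R\ge\eta M\ge1$. By (13), $\|X_n\|_r\le C\|X_R\|_r$ for $R\le n\le2R$. Cut $[R,2R]$ into at most $C/\theta$ integer intervals of length at most $\theta R$. From (10) and (13),

$$
\|X_{2R}-X_R\|_r\le C\theta^{\gamma}\|X_R\|_r\le C\eta_R^{\gamma^2}\|X_R\|_r .
$$

The numbers $\eta_{2^iM}$ decrease geometrically. Hence the norms $\|X_R\|_r$ are bounded, and the norms of the increments sum to at most $C\eta^{\gamma^2}$. Finally, $\|X_n-1\|_r$ is non-decreasing in $n$. ∎

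### B. Proof of Proposition 1

Let $K_{m,n}$ be the positive operator on $L^2(\mathbb C^N)$ with quadratic form

$$
h\mapsto\sum_{i=m}^n\Big|\oint\varphi_{T-i}\,h\Big|^2 .
$$

By (3), the non-zero eigenvalues of $K_{1,T}$ are the numbers $1/\lambda_k$.

Write $|A|_{(p)}$ for the Schatten quasi-norm, $p>0$. These quasi-norms satisfy Hölder's inequality, and $|\cdot|_{(p)}^p$ is subadditive when $p\le1$ [20].

**Lower bound on $\lambda_k$.** If $\sigma^2<1/2$, choose $s$ with $\max(1,1/\alpha)<s<1/(2\sigma^2)$. Otherwise, put $s=1/(\sqrt2\sigma)\le1$. In the second case,

$$
s\chi=\tau(s)+1-s=2+s(\alpha-2\sigma^2-1)\ge2.\tag{14}
$$

So $s\chi>1$ in both cases. Choose $r>1$ so large that $p$, defined by $1/p=1/s+1/r$, satisfies $p\chi>1$.

First consider $K_{m,M}$, where $m\le M\le\min(2m,T)$. For $u\in L^2(\mathbb C^{2N})$ with Fourier coefficients $\hat u(j)$, let

$$
\mathcal B(u)=\sum_{j\le0}\hat u(j)^\dagger J\hat u(j).
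$$

Then $\mathcal B(g_iu)=\mathcal B(u)$ and $\mathcal B(Du)=\mathcal B(u)-|E\hat u(0)|^2$. Telescoping gives

$$
\sum_{i=m}^M\Big|\oint EP_{i,M}u\Big|^2=\mathcal B(u)-\mathcal B(DP_{m,M}u)\le\oint\omega_1|u|^2,\tag{15}
$$

where $\omega_1=1+|P_{m,M}|^2$.

Let $\Pi$ be the projection onto the frequencies $-M<j\le0$, and put $\mathsf T(\omega)=\Pi\omega\Pi$. The left side of (15) depends only on $\Pi u$. Therefore $K_{m,M}\le A^\dagger\mathsf T(\omega_1)A$, where $Ah=\Pi(\Phi_{T-M}h)$. Also $AA^\dagger\le\mathsf T(\omega_2)$, where $\omega_2=2|P_{M,T}|^2$. Consequently,

$$
|K_{m,M}|_{(p)}\le|\mathsf T(\omega_1)|_{(r)}\,|\mathsf T(\omega_2)|_{(s)}.\tag{16}
$$

Jensen's inequality, applied in an eigenbasis, shows that

$$
\mathrm{tr}\,\mathsf T(\omega)^b\le2NM\oint\omega^b\qquad(\omega\ge0,\ b\ge1).\tag{17}
$$

By Lemma 1(i), this gives $\mathbb E\,\mathrm{tr}\,\mathsf T(\omega_1)^r\le CM$. The second factor satisfies

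$$
\mathbb E\,\mathrm{tr}\,\mathsf T(\omega_2)^s\le CM(T/M)^{s\chi},\tag{18}
$$

for a different reason in each phase.

* If $\sigma^2<1/2$, let $F$ be the de la Vallée Poussin kernel whose Fourier coefficients equal $1$ on $[-M,M]$. It satisfies $|F|\le3M$ and $1\le\oint|F|\le3$. If $u=\Pi u$, then $u=F*u$, so $|u|^2\le3|F|*|u|^2$. Hence $\mathsf T(\omega_2)\le3\mathsf T(|F|*\omega_2)$. Apply (17), and then Lemma 2 with $q=1$, moment $s$, and $f$ a normalised translate of $|F|$.

* If $\sigma^2\ge1/2$, note that for $u=\Pi u$ the trigonometric polynomial $\omega_2|u|^2$ has degree less than $T$. Its mean therefore equals its average over the $T$-th roots of unity. Thus $\mathsf T(\omega_2)=\sum_{z^T=1}(M/T)\,\omega_2(z)\Pi_z$, where each $\Pi_z$ is a projection of rank $2N$. Subadditivity and Lemma 1(i) bound the left side of (18) by $CT(T/M)^{\tau(s)-s}$. By (14), this is the required bound.

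Hölder's inequality in (16) now gives $\mathbb E|K_{m,M}|_{(p)}^p\le Cm(T/m)^{p\chi}$. Cut $[m,T]$ into dyadic intervals and sum, using the triangle inequality if $p\ge1$ and subadditivity otherwise. Since $p\chi>1$, the geometric series converges, and

$$
\mathbb E|K_{m,T}|_{(p)}^p\le Cm(T/m)^{p\chi}.\tag{19}
$$

Take $m=\lfloor k/(2N)\rfloor+1$. Then $K_{1,T}-K_{m,T}$ has rank at most $k/2$, so $\lambda_k^{-p}\le(2/k)|K_{m,T}|_{(p)}^p$. It follows that

$$
\mathbb E\,\lambda_k^{-p}\le C(T/k)^{p\chi}\qquad(1\le k\le NT).\tag{20}
$$

Markov's inequality gives the lower bound in (7).

**Upper bound on $\lambda_k$.** Let $\chi'=\chi$ if $\sigma^2<1/2$, and $\chi'=\chi-\varepsilon$ otherwise. Fix a small $\eta\in(0,1/2)$, and set $\ell=4Nk$ and $M=\lceil\ell/\eta^2\rceil$. If $M>T$, then $k/T$ is bounded below. In that case it suffices that $\lambda_k\le2$, which follows from $\mathrm{tr}\,\Gamma=NT$.

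Assume $M\le T$. For $0\le j<\ell$, let $I_j$ be the arc of normalised length $\eta/\ell$ centred at $z_j=e^{2\pi\mathrm ij/\ell}$. Put $f_j=(\ell/\eta)1_{I_j}$, so that $f_j\le\eta M$. For each $j$, with probability at least $1-C\eta^c$,

$$
\oint f_j|P_{M,T}|^2\ge c(T/M)^{\chi'}.\tag{21}
$$

For $\sigma^2<1/2$, this is Lemma 2 with $q=1$. Otherwise, take $q_1<q_2<s\le1$. By Lemma 2, with the stated probability, the convex function $q\mapsto\log\oint f_j|v_0P_{M,T}|^{2q}$ equals $\tau(q)\log(T/M)+O(1)$ at both $q_1$ and $q_2$. At $q=1$ it lies above the line through these two values. This gives the exponent $\alpha-2\sigma^2(1-q_1)(1-q_2)$, which exceeds $\chi-\varepsilon$ when $q_1,q_2$ are close to $s$.

Next, $P_{M,T}$ must be replaced by $P_{M,T}\Phi_0$. Multiply all the $\delta_m$ by one independent uniform phase $\zeta$. This preserves their joint law, and changes $P=P_{M,T}$ into $D(\zeta)PD(\bar\zeta)$. The function

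$$
\zeta\mapsto\oint f_j|PD(\bar\zeta)\Phi_0|^2
$$

is a non-negative trigonometric polynomial of degree at most one, with mean $\oint f_j|P|^2$. It is below $\eta$ times its mean with probability at most $\sqrt\eta$.

Write $\varphi=\varphi_{T-M}$ and $Z_j=\oint1_{I_j}|\varphi|^2$. By (12) and (21), each $j$ satisfies

$$
Z_j\ge Z:=c_\eta\,k^{-1}(T/k)^{\chi'}
$$

with probability at least $1-C\eta^c$. Call such an index good. By Markov's inequality, at least $\ell/2$ indices are good, with probability at least $1-C\eta^c$.

Consider the test functions $h_j=1_{I_j}\varphi^\dagger/Z_j$. They are orthogonal, and $\oint|h_j|^2=1/Z_j$. Define the $\ell\times\ell$ matrix

$$
S_{ij}=\mathrm{tr}\oint\varphi_{T-M+i}\,h_j=\mathrm{tr}\oint EP_{M-i,M}\,\Phi_{T-M}\,h_j\qquad(0\le i,j<\ell).
$$

The factor $P_{M-i,M}$ is independent of $\Phi_{T-M}$, and equals $D^i+O_*(\eta)$ by Lemma 1(ii). By (12), replacing it with $D^i$ changes $S_{ij}$ by $O_*(\eta)$. What remains is a weighted average of $z^i$ over $I_j$, which is within $\pi\eta$ of $S^0_{ij}=z_j^i$.

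Hence $|S-S^0|^2\le\ell^2/16$ with probability at least $1-C\eta^2$. In that case, at most $\ell/4$ singular values of $S-S^0$ exceed $\sqrt\ell/2$. The matrix $S^0/\sqrt\ell$ is unitary. So there is a space of dimension at least $\ell/4=Nk$, consisting of vectors $x$ supported on good indices, on which $|Sx|\ge\sqrt\ell\,|x|/2$. For $h=\sum x_jh_j$,

$$
\sum_t\Big|\oint\varphi_th\Big|^2\ge\frac{|Sx|^2}N\ge k|x|^2\ge kZ\oint|h|^2 .
$$

The left side is the quadratic form of $N$ copies of $K_{1,T}$, one for each column of $h$. The min-max principle gives $1/\lambda_k\ge kZ$. Choosing $\eta$ small proves the upper bound in (7).

**The largest eigenvalue.** Split $\Gamma$ into diagonal parts of $\lceil T/2\rceil$ and $\lfloor T/2\rfloor$ blocks. Being positive, $\Gamma$ is at most twice their direct sum. With $n=\lceil T/2\rceil-1$, (3) and (12) show that both parts are Toeplitz matrices with symbol

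$$
(\varphi_n^\dagger\varphi_n)^{-1}\le|P_{T-n,T}|^2I .
$$

The argument for (17), together with Lemma 1(i), gives

$$
\mathbb E\,\mathrm{tr}\,\Gamma^b\le C_bT\qquad(b\ge1).\tag{22}
$$

Since $\lambda_{NT}\ge1$, it follows that $\log\lambda_{NT}/\log T\to0$ in probability. With (7) for $k=1$, this proves (8). ∎

### C. Proof of Proposition 2

**The case $\sigma^2<1/2$.** Fix $M$, on which constants may now depend. For $n\ge M$, let $Q_n$ be the matrix with block rows $EP_{m,n}$, $1\le m\le M$. Put

$$
\Theta=\begin{pmatrix}0&I\\0&0\end{pmatrix},\qquad A_n=\oint Q_nQ_n^\dagger,\qquad Y_n=\oint z^{T-n}Q_n\Theta Q_n^\dagger .
$$

Since $\Phi_0\Phi_0^\dagger=I+\Theta+\Theta^\dagger$, the operator $K_{1,M}$ has the same non-zero eigenvalues as $A_T+Y_T+Y_T^\dagger$.

The law of $\delta_n$ is invariant under phases and under real orthogonal conjugation. Thus $\mathbb E\,g_n^2$ is a multiple of $I$, its two diagonal blocks having equal traces, and $\mathbb E\,g_n\Theta g_n$ is a multiple of $\Theta$. By (11), the respective factors are

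$$
1+\frac\alpha n+O(n^{-2})\qquad\text{and}\qquad1+\frac\alpha{2n}+O(n^{-2}).\tag{23}
$$

Therefore $A_n/e_{1,n}(1)$ is a martingale of positive matrices, and $n^{-\alpha}A_n$ converges almost surely to a matrix $\mathcal G_M$. As $M$ varies, these matrices are the corners of one infinite matrix $\mathcal G$.

The oscillating term $Y_T$ is negligible, as will now be shown. A scalar analogue is proved by another method in [12]. Fix $1<r<1/(2\sigma^2)$. In the factorisation $Q_n=Q_MP_{M,n}$, the factors are independent, and $\sup_z|Q_M|$ has all moments. Lemmas 1 and 2 give

$$
\Big\|\oint|Q_n|^2\Big\|_r\le Cn^\alpha,\qquad n^{1-r}\,\mathbb E\oint|Q_n|^{2r}\le Cn^{r\alpha-(r-1)(1-2\sigma^2r)}.
$$

With $B=P_{n,n+\ell}D^{-\ell}$, one has $Y_{n+\ell}=\oint z^{T-n}Q_nB\Theta B^\dagger Q_n^\dagger$. By Lemma 1(ii),

$$
B\Theta B^\dagger=\Theta+\mathrm{diag}(\xi^\dagger,\xi^\dagger)+O_*(\ell/n).
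$$

Applying Lemma 1(iii) to each entry gives

$$
\|Y_{n+\ell}-Y_n\|_r\le C(n^{-\kappa}+\ell/n)\,n^\alpha,\qquad\kappa=\gamma(1-2\sigma^2r)\in(0,1).
$$

By (23), $\mathbb E[Y_T|\mathcal F_n]=b_nY_n$, where $|b_n|\le C(T/n)^{\alpha/2}$. At $n=\lceil\varepsilon T\rceil$, this martingale has $L^r$ norm at most $C\varepsilon^{\alpha/2}T^\alpha$ for large $T$. Cut the remaining time into $O(T^\kappa)$ intervals of length at most $T^{1-\kappa}$. Each martingale increment has norm at most $C_\varepsilon T^{\alpha-\kappa}$. By (10),

$$
T^{-\alpha}\|Y_T\|_r\le C\varepsilon^{\alpha/2}+C_\varepsilon T^{-\kappa\gamma}.
$$

Hence $T^{-\alpha}Y_T\to0$, and $T^{-\alpha}\mu_k(K_{1,M})\to\mu_k(\mathcal G_M)$ in probability.

It remains to let $M\to\infty$, using (19), whose constant does not depend on $M$. By Fatou's lemma and monotone convergence, $\sup_M|\mathcal G_M|_{(p)}<\infty$ almost surely. So $\mathcal G$ is a compact positive operator, and $\mu_k(\mathcal G_M)\uparrow\mu_k(\mathcal G)$. Moreover,

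$$
0\le\lambda_k^{-1}-\mu_k(K_{1,M})\le|K_{M+1,T}|_{(p)},\qquad\mathbb E\big(T^{-\chi}|K_{M+1,T}|_{(p)}\big)^p\le CM^{1-p\chi}.\tag{24}
$$

Thus $T^{-\chi}/\lambda_k\to\mu_k(\mathcal G)$ in probability, in the present coupling. The limit is almost surely positive, by the upper bound in (7) with exponent $\chi$.

**The case $\sigma^2\ge1/2$.** The argument adapts the change of measure used for branching random walks [21]. Let $s=1/(\sqrt2\sigma)$, and note that

$$
\rho:=\tau(s)+1=s\tau'(s)=s(\chi+1).
$$

For a unit vector $v\in\mathcal C$, put $W_n(z)=n^{-\rho}|vP_{1,n}(z)|^{2s}$. Then $\mathbb EW_n(z)\le C/n$.

By Bernstein's inequality, the supremum of a vector polynomial of degree less than $n$ is at most twice its maximum over $8n$ equally spaced points. Hence $\mathbb E\sup_zW_n\le C$. The event

$$
\mathcal E_a=\Big\{\sup_zW_{2^j}\le aj^2\ \text{ for all }j\ge1\Big\}
$$

therefore has probability at least $1-C/a$. Averaging over roots of unity, and using $s\le1$, gives

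$$
\Big(T^{-\chi}\oint|vP_{1,T}|^2\Big)^s\le\sum_{z^T=1}W_T(z).
$$

By Lemma 1(i), the expectation of the right side on $\mathcal E_a$ is at most

$$
C\,\mathbb P\big(S_{2^j}\le\log(aj^2)\text{ whenever }2\le2^j\le T\big).\tag{25}
$$

Here $S_n=\sum_{m<n}\tilde X_m-\rho\log n$. The $\tilde X_m$ are independent, and the law of $\tilde X_m$ is that of $X=2s\log|v_0g_m|$ reweighted by $e^X/\mathbb Ee^X$.

The Taylor expansion in Lemma 1(i) shows that $\tilde X_m$ has mean $\rho/m+O(m^{-2})$, variance $2/m+O(m^{-2})$, and third absolute moment $O(m^{-3/2})$. So $S_n/\sqrt{2\log n}$ is asymptotically standard normal. The tail event $\{\limsup_jS_{2^j}/\sqrt j\ge1\}$ thus has positive probability, and hence probability one. It follows that (25) tends to zero for every $a$.

This proves $T^{-\chi}\oint|P_{1,T}|^2\to0$ in probability. By (12), $|P_{m,T}|\le|P_{1,m}||P_{1,T}|$. So $T^{-\chi}\,\mathrm{tr}\,K_{1,M}\to0$ in probability for each $M$. The bounds (24) hold in both phases, and complete the proof. ∎

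### D. Proof of Proposition 3

**Reduction to a band matrix.** The use of the Fourier basis follows [7]. Fix $\varepsilon\in(0,1)$ and $n=\lfloor(1-\varepsilon)T\rfloor$. Let $H$ be obtained from $L^\dagger L$ by keeping only the first $n$ block rows of $L$. Then $\Gamma^{-1}-H$ has rank at most $N(\varepsilon T+1)$. In the discrete Fourier basis, with $z_j=e^{2\pi\mathrm ij/T}$, the blocks of $H$ are

$$
H_{ij}=\frac1T\sum_{t<n}\varphi_t(z_i)^\dagger\varphi_t(z_j).
$$

Telescoping (2) gives the Christoffel–Darboux identity

$$
T(1-\bar z_iz_j)H_{ij}=-\Phi_n(z_i)^\dagger J\Phi_n(z_j).
$$

By Lemma 1(i), $\|H_{ij}\|_4\le C_\varepsilon/(1+|i-j|)$, where distances are taken modulo $T$.

Define $H^{(b)}$ by deleting the blocks with $|i-j|>b$, and projecting the others radially onto the ball of radius $b$. This Hermitian matrix has operator norm at most $b(2b+1)$, and

$$
\mathbb E|H-H^{(b)}|^2\le C_\varepsilon T/b .\tag{26}
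$$

**The local limit.** This step is a matrix version of the diffusion approximation in [9]. The matrices $U_t(z)=D(z)^{-t}\Phi_t(z)$ satisfy

$$
U_t=\exp[z^{-t}\delta_{T-t}]\,U_{t-1},\qquad U_0=\Phi_0 .
$$

Take any sequence of indices $i=i(T)$, and $z=z_{i+j}$ for finitely many fixed $j$. By (11) and the functional central limit theorem, the processes $\sum_{t\le xT}(\exp[z^{-t}\delta_{T-t}]-I)$ converge jointly, for $0\le x\le1-\varepsilon$, to

$$
\mathcal Y_j(x)=\int_0^x\frac{\sigma}{\sqrt{1-y}}\,\big[e^{-2\pi\mathrm ijy}\,d\mathcal W_y\big]+\int_0^x\frac{\alpha\,dy}{4(1-y)}\,I .
$$

Here $\mathcal W$ is a standard Brownian motion in $\mathcal M$.

For a second sequence $i'$ with $|i-i'|\to\infty$, the limit is jointly Gaussian and independent of the first. Indeed, by phase invariance, the cross-covariances reduce up to $o(1)$ to sums $\sum_{t\le xT}(z/z')^t/(T-t)$. Summation by parts shows that these are $O_\varepsilon(1/|i-i'|)$.

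The driving processes have uniformly bounded expected quadratic variation and total drift. Under this condition, convergence of the drivers implies convergence in law of the solutions of the linear equations $dU=d\mathcal Y_j\,U$ [22, Thm. 5.4]. Now

$$
H_{i+j,\,i+j'}=\frac1T\sum_{t<n}e^{2\pi\mathrm i(j'-j)t/T}\,U_t(z_{i+j})^\dagger E^\dagger E\,U_t(z_{i+j'}).
$$

Hence finite arrays of blocks around $i$ and around $i'$ converge in law to two independent copies of one fixed array.

For each integer $d\ge1$, one can write $T^{-1}\mathrm{tr}(H^{(b)})^d=T^{-1}\sum_iF_i$, where $F_i$ is a fixed bounded continuous function of such an array around $i$. The mean of this quantity therefore converges, and its variance tends to zero. So the eigenvalue distribution of $H^{(b)}$ has a deterministic limit.

Let $\psi$ be smooth, with compact support in $(0,\infty)$. Let $b\to\infty$, using (26) and the Hoffman–Wielandt inequality. Then let $\varepsilon\to0$, using interlacing. This shows that $(NT)^{-1}\mathrm{tr}\,\psi(\Gamma^{-1})$ converges in probability to a constant. By (20) and (22),

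$$
\sup_T\frac1{NT}\,\mathbb E\,\mathrm{tr}\,\Gamma^{u}<\infty\qquad\text{for every }u>-1/\chi .\tag{27}
$$

No mass escapes to $0$ or $\infty$, and the existence of $\nu$ follows.

**Properties of $\nu$.** At a continuity point $u$ of the quantile function of $\nu$, the eigenvalue $\lambda_{\lceil uNT\rceil}$ converges in probability to that quantile. By (7), for $u<1/2$ the quantile lies between $cu^\chi$ and $Cu^{\chi-\varepsilon}$. The exponent $\chi-\varepsilon$ becomes $\chi$ when $\sigma^2<1/2$. This proves the statements about $\nu((0,x])$.

If $\alpha\ge1$, these statements give $\int d\nu/x=\infty$, since either $\sigma^2<1/2$ and $\chi\ge1$, or else $\chi\ge2$ by (14). Weak convergence then forces the empirical averages of $1/x$ to diverge.

For the finite values in (9), the bound (27) provides uniform integrability, so it remains to compute expectations. First, $\mathrm{tr}\,\Gamma=NT$. Next, the diagonal blocks of $L$ give

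$$
\log\det\Gamma=\sum_t(T-t)\log\det(I-\Omega_t\Omega_t^\dagger),
$$

whose expectation is $-NT\alpha/2+O(\log T)$ by (11). Finally, by (12) and (23),

$$
\mathbb E\,\mathrm{tr}\,\Gamma^{-1}=\sum_t\mathbb E\oint|\varphi_t|^2=N\sum_{m=1}^Te_{m,T}(1)\sim\frac{NT}{1-\alpha}\qquad(\alpha<1).\qquad∎
$$

### E. Proof of Proposition 4

Only the laws of $\Gamma_0,\Omega_1,\dots,\Omega_d$ are changed, and these laws are tight as $T$ varies. Bounded values of $T$ are absorbed into the constant in (7). Reduce to $\Gamma_0=I$ as before, and condition on $\Omega_1,\dots,\Omega_d$ in a fixed compact set. By (12), both blocks of $\Phi_d$, and their inverses, are then uniformly bounded on the circle.

For $m\le T-d$, one has $\Phi_{T-m}=P_{m,T-d}\Phi_d$. Repeat the proof of Proposition 1 with $T-d$ in place of $T$ and $\Phi_d$ in place of $\Phi_0$, making four changes.

1. The omitted terms $\varphi_0,\dots,\varphi_{d-1}$ add a positive operator of bounded norm to $K_{1,T}$, which does not affect (7).
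2. The weight $\omega_2$ becomes $C|P_{M,T-d}|^2$.
3. The random phase multiplies only the $\delta_m$ with $m<T-d$. The resulting trigonometric polynomial has mean at least $c\oint f_j|P_{M,T-d}|^2$.
4. The symbol used for the largest eigenvalue is bounded by $C|P_{T-n,T-d}|^2I$.

All the estimates are uniform over the compact set, which proves the proposition. ∎
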